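# A Short Convergence Proof for Sample Average Approximation of Chance-constrained Two-stage Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Guan, and Wang stated that the sample average approximation (SAA) of their chance-constrained two-stage unit commitment model converges with probability one, in optimal value and in solutions. This paper gives a short proof for all three of their wind utilization policies. We assume independent scenarios from a wind distribution with finite expected shortage, and that the optimal cost can be approached by schedules satisfying the chance constraint strictly. The proof uses only monotonicity, compactness, and the scalar strong law of large numbers. Strictness is missing from the assumption printed in the original paper, and a two-generator example shows that the statement is false without it. For nonsingular normal wind and risk levels in (0,1) at which the model is feasible, we also show that our assumption is necessary, and that it holds at all but finitely many such levels.**

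***Index Terms*—Unit Commitment, Chance Constraints, Sample Average Approximation, Almost Sure Convergence.**

## NOMENCLATURE

*A. Sets and Indices*

| | |
|---|---|
| $b,\ t,\ j$ | Indices of wind buses, hours $1,\dots,T$, and scenarios $1,\dots,N$. |
| $k$ | Index of chance constraints, $1,\dots,K$. |
| $X,\ X^*$ | Deterministic feasible set and true optimal set. |

*B. Parameters*

| | |
|---|---|
| $w=(w_{bt})\in\mathbb R^n$ | Random wind power output. |
| $d_t$ | Total demand in hour $t$. |
| $\gamma_t\ge0$ | Unit shortage penalty in hour $t$. |
| $\beta,\ \epsilon\in(0,1)$ | Required wind utilization and risk level. |

*C. Decision Variables*

| | |
|---|---|
| $x$ | All first-stage decisions, binary and continuous. |
| $y=(y_{bt})\in\mathbb R^n$ | Committed wind power, a subvector of $x$. Likewise, $y^i$ and $\hat y_N$ are subvectors of $x^i$ and $\hat x_N$. |

## I. INTRODUCTION

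An operator who commits wind power before it is observed faces two risks. A large commitment may cause a shortage, and a small one wastes wind. Wang, Guan, and Wang [1] combined both in a chance-constrained two-stage (CCTS) unit commitment program, which prices the expected shortage and limits the probability of low utilization. They solve it by sample average approximation (SAA), using one set of scenarios for both the objective and the chance constraint. Their main theorem, Proposition 1 of [1], asserts that this approximation converges with probability one (w.p.1).

Several routes to such results are known. Pagnoncelli et al. [2] treated chance constraints with a deterministic objective. Their proof rests on epi-convergence of the empirical violation probability, obtained from the functional law of large numbers of Artstein and Wets [3]. Shapiro et al. [4] present this argument and handle sampled objectives by a uniform law of large numbers. Cherukuri and Hota [5] used uniform convergence for distributionally robust variants. Lew et al. [6] used random sets and concentration inequalities for expectation constraints, and gave examples where SAA fails without a constraint qualification.

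The proof in [1] first extends the theorem of [2] to binary variables. It does so by comparing the optimal costs of all commitments, which it takes to be distinct. It then combines this extension with a two-stage convergence theorem [7] through a partially sampled intermediate problem.

In this paper, we replace this machinery by one observation: committing more wind can only raise the shortage and lower the violation probability. Both quantities at an SAA solution can therefore be bounded by their values at fixed rational vectors, where the ordinary strong law applies. No epi-convergence, uniform convergence, or earlier SAA theorem is used, and the binary variables need no separate treatment. The pairing of an upper bound with a subsequence argument is standard [2], [4], and the monotone comparison is borrowed from the classical proof of the Glivenko–Cantelli theorem [8]. Our contribution is to show that these two devices already give the whole result.

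One correction is needed. Assumption 1 of [1] asks for points near an optimal solution with violation probability *at most* $\epsilon$. The optimal solution is itself such a point, and under this condition the theorem is false. We use the *strict* inequality of the standard qualification [2], [4], which is presumably what was intended. For the normal wind model of [1], with nonsingular covariance and independent scenarios, we prove that this assumption is necessary. In that setting our proof covers every instance in which the theorem is true.

Section II states the model, and Section III states the convergence results. Section IV gives the counterexample, and Section V concludes. The main proof is in Appendix A, and the supplementary results are proved in Appendices B and C.

## II. MATHEMATICAL FORMULATION

### A. Problem Formulation

Let $X$ be the set defined by the capacity, minimum up and down time, start-up, shut-down, ramping, balance, reserve, and transmission constraints, that is, (5)–(16) and (19) in [1]. These constraints are linear. Thermal outputs are bounded by their capacities, and power balance gives $y\ge0$ and $\sum_b y_{bt}\le d_t$. Thus $X$ is a finite union of polytopes, one for each admissible value of the binary variables. In particular, $X$ is compact.

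Let $c(x)$ be the thermal cost, which is continuous. The expected shortage cost is

$$S(y)=E\Big[\sum_{b,t}\gamma_t\max\{0,\,y_{bt}-w_{bt}\}\Big].$$

We assume that $S$ is finite, as it is for nonnegative or normal wind. It is then Lipschitz continuous, because the integrand is Lipschitz in $y$ uniformly in $w$. The true problem is

$$\theta^*=\inf\{f(x):x\in X,\ q(y)\le\epsilon\},\qquad f(x)=c(x)+S(y),\tag{1}$$

where $q$ is the violation probability defined next.

### B. Chance Constraint Description

Vector inequalities are read componentwise. Each policy of [1] has the form

$$p_k(y):=\Pr\{\beta A_kw\le A_ky\}\ge1-\epsilon,\qquad k=1,\dots,K,$$

with nonnegative matrices $A_k$.

*1) Policy 1 (total over the horizon):* $K=1$, and $A_1$ is a row of ones.

*2) Policy 2 (each hour separately):* $K=T$, and $A_t$ is the row that sums the coordinates of hour $t$.

*3) Policy 3 (all hours jointly):* $K=1$, and $A_1$ stacks the $T$ rows of Policy 2.

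We set $q(y)=1-\min_kp_k(y)$ for $y\in\mathbb R^n$. Each $p_k(y)$ is a distribution function evaluated at $A_ky$, and distribution functions are continuous from above. Hence $q(u)\to q(y)$ as $u\downarrow y$.

## III. SAMPLE AVERAGE APPROXIMATION

### A. Scenario Generation

Let $w^1,w^2,\dots$ be independent copies of $w$. Define $S_N$, $p_{k,N}$, and $q_N$ like $S$, $p_k$, and $q$, with the distribution of $w$ replaced by the empirical distribution of $w^1,\dots,w^N$. After the shortage variables are minimized out, the SAA problem of [1] is

$$\hat\theta_N=\inf\{c(x)+S_N(y):x\in X,\ q_N(y)\le\epsilon\}.\tag{2}$$

Its feasible set is a finite union of compact sets, one for each admissible choice of the scenarios to be satisfied. So whenever (2) is feasible it has an optimal solution, and $\hat x_N$ denotes any one of them. Otherwise $\hat\theta_N=+\infty$. Directly from the definitions,

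$$S_N\text{ is nondecreasing and }q_N\text{ is nonincreasing in }y.\tag{3}$$

### B. Convergence Analysis

*Assumption 1:* There are points $x^1,x^2,\dots\in X$ with $q(y^i)<\epsilon$ for every $i$ and $f(x^i)\to\theta^*$.

Since $f$ is continuous, this follows from the standard qualification that some optimal solution is a limit of strictly feasible points. Optimal schedules need not be unique, so we measure the distance $D(\cdot,X^*)$ to the optimal set. If the optimum $x^*$ is unique, this is the distance to $x^*$.

*Proposition 1:* Under Assumption 1, for each of Policies 1–3, the following holds w.p.1. The SAA problem is feasible for all large $N$, and for every choice of its optimal solutions,

$$\hat\theta_N\to\theta^*\quad\text{and}\quad D(\hat x_N,X^*)\to0\quad\text{as }N\to\infty.\tag{4}$$

*Proof:* See Appendix A. ∎

The appendix of [1] also considers general constraint mappings. These require a change in only one step of the proof.

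*Proposition 2:* Let $X$ be any compact set and $c$ any continuous function on it. Let $w=w(\xi)$, with $\xi$ sampled independently. Replace the policies by $\Pr\{G_k(x,\xi)\le0\}\ge1-\epsilon$ for $k=1,\dots,K$, where each $G_k$ is continuous in $x$ and measurable in $\xi$. If Assumption 1 holds for $q(x)=\max_k\Pr\{G_k(x,\xi)\not\le0\}$, then the conclusion of Proposition 1 holds.

*Proof:* See Appendix B. ∎

With $\gamma_t=0$, this includes the auxiliary Proposition 2 and Corollary 1 of [1], under the strict assumption.

### C. Sharpness of the Assumption

*Proposition 3:* Consider Policy 1, 2, or 3 with independent scenarios, and let $w$ be normal with nonsingular covariance. Among the risk levels $\epsilon\in(0,1)$ at which (1) is feasible:

(a) the convergence (4) holds w.p.1 if and only if Assumption 1 holds;

(b) Assumption 1 fails for at most finitely many $\epsilon$.

*Proof:* See Appendix C. ∎

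## IV. A ONE-BUS EXAMPLE

We show that (4) can fail under the assumption printed in [1], even when a strictly feasible schedule exists.

Take one bus, one hour, demand 2, and no reserve. In this case the three policies coincide. Units 1 and 2 have output ranges $[1,2]$ and $[0,2]$. Both are initially on at minimum output, with ramp limits 2 and minimum up and down times of one hour. The only thermal cost is a charge of 1 when Unit 2 is on. Unit 1 alone permits any $y\in[0,1]$. Unit 2 alone permits any $y\in[0,2]$, and it must be on whenever $y>1$.

Fix $\epsilon\in(0,1)$, and let $w$ be normal with $\Pr\{\beta w>1\}=\epsilon$. The chance constraint then reads $y\ge1$. Hence $\theta^*=S(1)$, attained with Unit 2 off. The schedule with $y=2$ is strictly feasible, so w.p.1 the SAA problem is eventually feasible.

However, $N(q_N(1)-\epsilon)$ is a random walk with bounded, nondegenerate steps of mean zero. It is therefore positive infinitely often w.p.1. For each such $N$, every SAA-feasible schedule has $y>1$ and uses Unit 2, so $\hat\theta_N\ge1+S_N(1)$. Consequently,

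$$\limsup_{N\to\infty}\hat\theta_N\ge\theta^*+1\quad\text{w.p.1}.$$

## V. CONCLUSION

When the optimal cost can be approached by strictly feasible schedules, convergence of the combined SAA follows from monotonicity and the strong law at countably many points. This condition cannot be dropped. For nonsingular normal wind and independent scenarios it is necessary, and it excludes only finitely many feasible risk levels. For other distributions we claim only its sufficiency.

## APPENDIX A
## PROOF OF PROPOSITION 1

Apply the strong law of large numbers to $S_N$ and to each $p_{k,N}$ at countably many points. It gives, w.p.1,

$$S_N(v)\to S(v),\quad q_N(v)\to q(v)\qquad\text{for all }v\in\mathbb Q^n\cup\{y^1,y^2,\dots\}.\tag{5}$$

Fix an outcome for which (5) holds.

First, since $q(y^i)<\epsilon$, each $x^i$ is SAA-feasible for all large $N$. Thus $\hat x_N$ exists for large $N$, and $\limsup\hat\theta_N\le f(x^i)$. Letting $i\to\infty$ gives

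$$\limsup\hat\theta_N\le\theta^*.\tag{6}$$

Second, suppose that $\hat x_N\to x\in X$ along a subsequence, and take limits in $N$ along it. Choose $\ell,u\in\mathbb Q^n$ with $\ell<y<u$ in every coordinate. Eventually $\ell\le\hat y_N\le u$, and then (3) gives

$$q_N(u)\le\epsilon,\qquad c(\hat x_N)+S_N(\ell)\le\hat\theta_N.$$

Let $N\to\infty$ using (5), and then let $u\downarrow y$ and $\ell\uparrow y$. We obtain $q(y)\le\epsilon$ and $f(x)\le\liminf\hat\theta_N$. So $x$ is feasible for (1), and by (6),

$$\theta^*\le f(x)\le\liminf\hat\theta_N\le\limsup\hat\theta_N\le\theta^*.$$

Hence $x\in X^*$, and $\hat\theta_N\to\theta^*$ along the subsequence. Since $X$ is compact, every subsequence of $(\hat x_N)$ contains a convergent one. This proves (4). ∎

*Remark 1:* Independence is used only to obtain (5). Latin hypercube averages of a square-integrable function on the unit cube converge w.p.1 to its integral [9]. Proposition 1 therefore also holds for the Latin hypercube sampling used in [1], when $w$ has finite second moments.

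*Remark 2:* The experiments in [1] include $\epsilon=0$ and $\epsilon=1$. At these levels, any fixed feasible point is w.p.1 SAA-feasible for every $N$. Any minimizing sequence of (1) can then serve as $(x^i)$, so feasibility of (1) replaces Assumption 1.

## APPENDIX B
## PROOF OF PROPOSITION 2

Only the proof that the limit point $x$ is feasible changes. We replace the vector $u$ by a small box, following the device in Wald's consistency proof [10].

Let $g_k$ be the largest component of $G_k$. For each open box $B$ that has rational corners and meets $X$, put

$$V_k(B)=\Big\{\xi:\inf_{x'\in B\cap X}g_k(x',\xi)>0\Big\}.$$

This event is measurable, because the infimum may be taken over a countable dense subset. In place of the limits for $q_N$ in (5), use the strong law for $q_N(x^i)$ and for the empirical frequencies of these countably many events.

If $x\in B$, then eventually $\hat x_N\in B$ along the subsequence. Every scenario in $V_k(B)$ then violates the $k$th constraint at $\hat x_N$, so the frequency of $V_k(B)$ is at most $\epsilon$. Hence $\Pr V_k(B)\le\epsilon$. As nested boxes shrink to $x$, continuity shows that $V_k(B)$ increases to $\{\xi:g_k(x,\xi)>0\}$. Thus $q(x)\le\epsilon$. ∎

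## APPENDIX C
## PROOF OF PROPOSITION 3

Each $A_kw$ is a nonsingular normal vector. Hence $q$ is continuous and $X^*$ is nonempty. We use two published results, neither of which is needed for Propositions 1 and 2.

(i) *Kiefer and Wolfowitz [11].* For each dimension there are constants $c_0,c_1>0$ with the following property. For every distribution function $F$, the empirical distribution function $F_m$ of $m$ independent draws satisfies $\Pr\{\sqrt m\,\sup|F_m-F|>r\}\le c_0e^{-c_1r^2}$ for all $m\ge1$ and $r>0$.

(ii) *Prékopa [12].* The distribution function of a nonsingular normal vector is log-concave.

*Part (a).* Sufficiency is Proposition 1. Suppose that Assumption 1 fails. Then for some $\delta>0$ we have $q(y)\ge\epsilon$ throughout

$$L=\{x\in X:f(x)\le\theta^*+\delta\}.$$

By uniform continuity of $f$ on $X$, (4) would force $\hat x_N\in L$ for all large $N$. It suffices to show that, with positive probability, $L$ contains no SAA-feasible point for infinitely many $N$.

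Call a scenario *excessive* if $\beta\sum_bw_{bt}>d_t$ for every $t$. Such a scenario violates all $K$ constraints at every $x\in X$. Let $\rho$ be the probability that $w$ is not excessive. Since $w$ has a positive density, $0<\rho<1$.

Let $M$ count the non-excessive scenarios among the first $N$. Given $M$, these are independent draws from the conditional distribution, under which the $k$th constraint holds with probability $p_k(y)/\rho$. Apply (i) to the $K$ vectors $\beta A_kw$ under this distribution. There is then a constant $r$, independent of $M$ and $N$, such that with conditional probability at least $1/2$,

$$Np_{k,N}(y)\le\frac{M}{\rho}\,p_k(y)+r\sqrt N\qquad\text{for all }k\text{ and all }x\in X.\tag{7}$$

(For $M=0$ this is trivial.) Since $M$ is binomial with parameters $N$ and $\rho$, the central limit theorem shows that the probability of

$$\frac M\rho<N-\frac{r\sqrt N}{1-\epsilon}\tag{8}$$

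tends to a positive limit. So (7) and (8) hold together with probability bounded away from zero for large $N$. By the reverse Fatou lemma, they hold together infinitely often with positive probability.

Suppose both hold, and let $x\in L$. Some $k$ has $p_k(y)\le1-\epsilon$. For this $k$, (7) and (8) give $Np_{k,N}(y)<(1-\epsilon)N$. Thus $x$ is not SAA-feasible, as required.

*Part (b).* Write $X$ as the union of finitely many nonempty polytopes $X_z$, and let $\epsilon_z=\min_{x\in X_z}q(y)$. Suppose that $\epsilon$ differs from every $\epsilon_z$. Take $x^*\in X^*$, say $x^*\in X_z$. Then $\epsilon_z<\epsilon$, so some $x'\in X_z$ has $q(y')<\epsilon$.

By (ii), $1-q=\min_kp_k$ is log-concave. For $0<\lambda\le1$, the point $x_\lambda=(1-\lambda)x^*+\lambda x'\in X_z$ therefore satisfies

$$1-q(y_\lambda)\ge(1-q(y^*))^{1-\lambda}(1-q(y'))^{\lambda}>1-\epsilon.$$

Since $f(x_\lambda)\to\theta^*$ as $\lambda\to0$, Assumption 1 holds. ∎

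## REFERENCES

[1] Q. Wang, Y. Guan, and J. Wang, "A chance-constrained two-stage stochastic program for unit commitment with uncertain wind power output," *IEEE Transactions on Power Systems*, vol. 27, no. 1, pp. 206–215, 2012.

[2] B. K. Pagnoncelli, S. Ahmed, and A. Shapiro, "Sample average approximation method for chance constrained programming: theory and applications," *Journal of Optimization Theory and Applications*, vol. 142, no. 2, pp. 399–416, 2009.

[3] Z. Artstein and R. J.-B. Wets, "Consistency of minimizers and the SLLN for stochastic programs," *Journal of Convex Analysis*, vol. 2, pp. 1–17, 1995.

[4] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009, ch. 5.

[5] A. Cherukuri and A. R. Hota, "Consistency of distributionally robust risk- and chance-constrained optimization under Wasserstein ambiguity sets," arXiv:2012.08850, 2020.

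[6] T. Lew, R. Bonalli, and M. Pavone, "Sample average approximation for stochastic programming with equality constraints," arXiv:2206.09963, 2022.

[7] S. Ahmed and A. Shapiro, "The sample average approximation method for stochastic programs with integer recourse," Georgia Institute of Technology, Tech. Rep., 2002.

[8] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.

[9] W.-L. Loh, "On Latin hypercube sampling," *Annals of Statistics*, vol. 24, no. 5, pp. 2058–2080, 1996.

[10] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Annals of Mathematical Statistics*, vol. 20, no. 4, pp. 595–601, 1949.

[11] J. Kiefer and J. Wolfowitz, "On the deviations of the empiric distribution function of vector chance variables," *Transactions of the American Mathematical Society*, vol. 87, pp. 173–186, 1958.

[12] A. Prékopa, *Stochastic Programming*. Kluwer, 1995, ch. 4.
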